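# Sharp Approximation Limits for Cluster-Based Local Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perrot, Habrard, Muselet and Sebban model small color differences with one Mahalanobis matrix per cluster and a global matrix for the pairs that the clustering splits. We determine how accurate such models can be. Suppose that pairs are spread evenly at distance at most $r$, and that the target is smooth, with a non-constant metric tensor, on some open set. Then the normalized mean error is at least of order $\sqrt r$, whatever the clusters, the matrices and the amount of data. We next allow $L$ clusterings, or $L$ memberships per point. For smooth targets whose tensor has a derivative of full rank somewhere, we find the optimal error up to constants, for every dimension, number of cells and finite power $p\ge1$ of the loss. The answer depends on one combinatorial index of the architecture, which we compute in the first four cases. This settles the RGB cube for all $L$. There, the best mean errors of one, two and three clusterings have orders $\sqrt r$, $r\log(1/r)$ and $r$, and no fixed number of clusterings does better.

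**Keywords:** Color difference, Local metric learning, Approximation lower bounds

## 1 Introduction

Segmentation and saliency detection compare colors that are close to each other. The perceived size of a small RGB displacement depends on where it occurs, so a single Mahalanobis distance cannot reproduce it. Perrot et al. [13] therefore cluster the RGB cube and learn one matrix per cluster. Two colors in the same cluster are compared with its matrix, and all other pairs with a global matrix $\mathbf M_0$. The design is convenient because each color can be transformed once, independently of its future partners, after which all comparisons are Euclidean.

Their theorem controls the gap between the empirical and true risks. It leaves open how small these risks can be. Large clusters fit the target poorly, while small ones send many pairs to $\mathbf M_0$. With 20 clusters, $\mathbf M_0$ already handles about a fifth of the comparisons in their segmentation experiment. One may hope to escape this conflict with better shaped clusters, a hierarchy, overlaps or several clusterings. We measure what each remedy can achieve for pairs at distance at most $r$, under the smoothness and sampling assumptions of Section 3.1. There are three contributions.

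- We prove lower bounds for arbitrary measurable cells, even when an oracle selects the best available matrix for each pair. They hold for each individual target. For the model of [13], a non-constant metric tensor forces a normalized mean error of order $\sqrt r$.

- We give a multiscale construction that matches the lower bounds when the derivative of the tensor has full rank somewhere. In particular, three clusterings reach the optimal mean error $O(r)$ in every fixed dimension, whereas two lose exactly a logarithmic factor in every dimension $d\ge2$.

- We show that $L$ nested clusterings achieve mean error of order $r^{L/(L+1)}$ and no better. For small $r$, two crossing clusterings thus beat a hierarchy of any fixed depth.

Section 2 reviews earlier work. Section 3 gives the setting, the construction and the theorems. Section 4 applies them to color. The proofs are in the supplementary material below.

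## 2 Related Work

### 2.1 Local metric learning

Weinberger and Saul [17] learn one metric per cluster for classification. Smoothly varying combinations of metrics appear in [16] and [10]. Statistical analyses such as [13] and, for a global metric, [15] concern the estimation error within a class of metrics. The term $K^{-1/d}$ in our bounds is the classical quantization rate [9]. The other terms come from requiring both members of a pair to lie in the cell whose matrix is used. We know of no earlier analysis of their size.

### 2.2 Keeping close pairs together

With $d+1$ shifted grids, every small ball of $\mathbb R^d$ lies in a cell [2]. Lebesgue's covering theorem and the Hex theorem [8] explain why fewer partitions into small cells fail, and [11] bounds the size of the resulting large components. Pairs are easier to cover than balls, a distinction that is central to recent work on tree covers [1, 3, 4, 5, 14].

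The closest results are those of Chen, Huang, Tan and Xu [3] and of Petruschka, Petruschka and Tzalik [14]. The former bound an equivariant index of pairwise agreeing words by balanced simplices and fractional matchings. We adapt that method to bound our own, non-equivariant index. The latter construct labelings that let three partitions do the work of four, and $O(\sqrt k)$ the work of $k$. We use both constructions in Lemma 1.

These tree cover results concern the worst pair. An average loss behaves differently, since a model may abandon some pairs and serve others by long thin cells. Our main theorem resolves this trade-off. Its construction borrows the idea of a lowest Lipschitz surface from percolation theory [6].

## 3 Approximating a distance with local metrics

### 3.1 Models and assumptions

Let $X=[0,1]^d$. Vectors carry the maximum norm and matrices the Frobenius norm. The target $F(x,x')$ is a squared reference difference, such as $\Delta E_{00}^2$, and we write $v=x'-x$. Pairs follow a distribution $\mu_r$ with density $f_r$. We use the following assumptions.

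**(A1)** For a constant $a\ge1$, we have $f_r\le ar^{-d}$ everywhere, $f_r=0$ when $\|v\|>r$, and $f_r\ge r^{-d}/a$ when $\|v\|\le r/a$.

**(A2)** There is a Lipschitz field $G$ of positive semi-definite (PSD) matrices on $X$ with $F(x,x')=v^TG(x)v+O(\|v\|^3)$ uniformly.

**(A3$_s$)** On some open ball there is a $C^1$ field $G$ of symmetric matrices with $F(x,x')=v^TG(\frac{x+x'}2)v+o(\|v\|^3)$ uniformly. The derivative $DG$ has rank at least $s\ge1$ at some point of the ball.

The uniform distribution on pairs within distance $r$ satisfies (A1). By Taylor's formula, the expansion in (A3$_s$) holds locally for every symmetric $C^3$ function that vanishes on the diagonal. The case $s=1$ then only asks that $G$ be non-constant.

A finite family of sets, called *cells*, has type $\mathcal P_L$ if it is a union of $L$ subfamilies of disjoint sets. It has type $\mathcal O_L$ if each point lies in at most $L$ cells. These types describe $L$ clusterings and an overlapping clustering, respectively. The first implies the second.

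A *model* consists of measurable cells in $X$, one PSD matrix per cell, a global PSD matrix $\mathbf M_0$, and a measurable selection rule. The rule chooses $\mathbf M(x,x')$ among $\mathbf M_0$ and the matrices of the cells containing both points. For $1\le p<\infty$, the normalized error is

$$R_p=r^{-2}\Big(\mathbb E_{\mu_r}\big|v^T\mathbf M(x,x')v-F(x,x')\big|^p\Big)^{1/p}.$$

The models of [13] have type $\mathcal P_1$, and their true risk is $r^2R_1$.

**Definition 1 (Index).** Let $S_{m,n}=\{z\in\{0,\dots,n\}^m:\max_i z_i=n\}$, with $n\ge1$. A *pattern* is a family $\mathcal D$ of subsets of $S_{m,n}$ such that:

1. any $z,z'$ with $\|z-z'\|\le1$, possibly equal, lie in a common cell;
2. each $D\in\mathcal D$ has a coordinate $i(D)$ with $z_{i(D)}\ge1$ for all $z\in D$.

The *index* $m(\mathcal A)$ of a type $\mathcal A$ is the largest $m$ for which some $S_{m,n}$ has a pattern of type $\mathcal A$.

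### 3.2 A multiscale construction

We want to use a fine grid at most points and coarser grids near the places where fine grids fail. Each point receives a window of $m$ consecutive scales. The window moves slowly, so neighboring points share at least $m-1$ scales.

---

**Algorithm 1:** Multiscale cells

**input:** a pattern $\mathcal D$ on $S_{m,n}$, a radius $r$, a mesh $h_0$, an integer $J\ge0$

1. Put $\rho=8nr$. For $j\ge0$, take independent, uniformly shifted cubic grids $\Gamma_j$ of mesh $h_j=2^jh_0$. Let $W_j$ be the union of the walls of $\Gamma_j$. Let $Z_j$ be the set of points within $\rho$ of each of $W_j,\dots,W_{j+m-2}$. For $m=1$ this means $Z_j=\mathbb R^d$.
2. With $\min\emptyset=\infty$, define
$$b(x)=\min\{k\ge0:\operatorname{dist}(x,Z_{k+t})>t\rho\ \text{ for all integers }t\ge0\}.$$
Put $\bar b=\min(b,J)$. The *window* of $x$ is $\{\bar b(x),\dots,\bar b(x)+m-1\}$.
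3. For $1\le i\le m$, label $x$ by the level $j\equiv i\pmod m$ of its window together with the cube of $\Gamma_j$ containing $x$. These labels define a partition $\Pi_i$ of $X$.
4. Let $\delta_i(x)=\operatorname{dist}(x,X\setminus\Pi_i(x))$, where $\Pi_i(x)$ is the part containing $x$. Let $z_i(x)=\min(n,\lfloor\delta_i(x)/(2r)\rfloor)$.

**output:** the non-empty sets $\{x\in B:z(x)\in D\}$, for $D\in\mathcal D$ and $B\in\Pi_{i(D)}$

---

The cells do not depend on $F$. In the proofs, each cell receives the value of $G$ at one of its points, and $\mathbf M_0$ is any value of $G$. A pair uses any shared cell, and uses $\mathbf M_0$ if there is none.

### 3.3 Theoretical study

We begin with the index.

**Lemma 1 (Values of the index).** *We have $L\le m(\mathcal P_L)\le m(\mathcal O_L)\le L^2-L+1$, and $m(\mathcal P_L)=\Omega(L^2)$. Moreover,*

$$m(\mathcal P_1)=1,\qquad m(\mathcal P_2)=2,\qquad m(\mathcal O_2)=3,\qquad m(\mathcal P_3)=4.$$

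From now on $r\le r_0$. The positive constants $r_0,c,C$ depend only on $d,p,L,a$ and $F$, and $\asymp$ means equality up to such constants. Define

$$\psi_{m,p}(r)=\begin{cases}r&\text{if }p<m-1,\\ r\,(\log(1/r))^{1/p}&\text{if }p=m-1,\\ r^{m/(p+1)}&\text{if }p>m-1.\end{cases}$$

**Theorem 1.** *Assume (A1). Let $\mathcal A$ be $\mathcal P_L$ or $\mathcal O_L$, and let $m=m(\mathcal A)$. Let $E$ be the infimum of $R_p$ over models of type $\mathcal A$ with at most $K\ge1$ cells.*

*(i) Under (A2), $E\le C(K^{-1/d}+\psi_{m,p}(r))$. If $m>d$, then $E\le C(K^{-1/d}+r)$.*

*(ii) Under (A3$_s$), $E\ge c(K^{-1/s}+r)$. If $m\le s$, then also $E\ge c\,\psi_{m,p}(r)$.*

*In particular, under (A2) and (A3$_d$),*

$$E\asymp K^{-1/d}+\begin{cases}\psi_{m,p}(r)&\text{if }m\le d,\\ r&\text{if }m>d.\end{cases}$$

The lower bound rests on an alternative that holds at every scale $h$ between $r$ and a small constant. Either a fraction of order $(r/h)^m$ of the pairs falls back on $\mathbf M_0$, or a fraction of order $(r/h)^{m-1}$ suffers an error of order $h$. When $p=m-1$, all scales contribute equally, which produces the logarithm.

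Under all three assumptions with $s=d$, the order $r$ is attainable exactly when $m>\min(d,p+1)$. By Lemma 1, the least number of clusterings that attains it is $\Theta(\sqrt{\min(d,p)})$.

A natural variant of [13] falls back on successively coarser clusters.

**Theorem 2.** *Assume (A1), (A2) and (A3$_1$). Consider models whose cells form $L$ partitions, each refining the next, with any finite number of cells. The infimum of $R_1$ over these models is $\asymp r^{L/(L+1)}$. The lower bound does not need (A2).*

Finally, refining a single clustering eventually does harm.

**Proposition 1.** *Assume (A1) and (A3$_1$). There is a constant $h_*>0$ such that every model of type $\mathcal P_1$ whose cells have diameter at most $h\le h_*$ satisfies $R_1\ge c\min(1,r/h)$. If (A2) and (A3$_d$) also hold, the regular grid of $K$ cubes, with the rule of [13] and optimal matrices, has*

$$R_1\asymp K^{-1/d}+\min(1,rK^{1/d}).$$

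## 4 Application to color differences

### 4.1 Rates in the RGB cube

Take $d=3$, assume (A1), (A2) and (A3$_3$), and leave $K$ unrestricted. The optimal orders are as follows.

| Architecture | $p=1$ | $p=2$ | $p>2$ |
|---|---|---|---|
| One clustering [13] | $r^{1/2}$ | $r^{1/3}$ | $r^{1/(p+1)}$ |
| Two clusterings | $r\log(1/r)$ | $r^{2/3}$ | $r^{2/(p+1)}$ |
| Two memberships per color | $r$ | $r\sqrt{\log(1/r)}$ | $r^{3/(p+1)}$ |
| $L\ge3$ clusterings or memberships | $r$ | $r$ | $r$ |

For $p=1$, a plain grid with $K\asymp r^{-3/2}$ cells attains the first row. No clustering method, regularizer or sample size improves on it by more than a constant factor. Much finer grids are worse even with unlimited data. This is a possible contributor to the decline at large $K$ reported in [13], although our asymptotic bounds do not establish its cause.

### 4.2 Scope of the assumptions

Let a camera encode linear light as $\varphi(x)=(x_1^\gamma,x_2^\gamma,x_3^\gamma)$, with $\gamma=2.2$. The target $\|\varphi(x)-\varphi(x')\|_2^2$ has $G=\operatorname{diag}(\gamma^2x_i^{2\gamma-2})$ and satisfies (A2) and (A3$_3$). Gamma correction alone therefore produces the whole table.

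The lower bounds also apply to $\Delta E_{00}^2$ seen through this camera. Consider dark colors away from the neutral axis and from hue zero. There CIELAB is linear in $\varphi(x)$, and the formula of [12] is symmetric and smooth near the diagonal. Hue enters its tensor only through terms which, together with their hue derivatives, are $O(\text{chroma})$. Hence the tensor $H$ in linear light is uniformly positive definite with bounded derivatives. Since $G_{ii}=\gamma^2x_i^{2\gamma-2}H_{ii}(\varphi(x))$,

$$\frac{\partial\log G_{ii}}{\partial\log x_j}=(2\gamma-2)\mathbf 1_{i=j}+O(\|\varphi(x)\|).$$

Thus $DG$ has rank 3 at sufficiently dark colors. We do not claim (A2) for $\Delta E_{00}^2$, which has small discontinuities [12].

If acquisition conditions vary, the reference difference $\Delta$ is random given $(x,x')$. By Jensen's inequality, the lower bounds remain valid whenever $F=\mathbb E[\Delta^2\mid x,x']$ satisfies (A3$_s$).

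The bounds concern the shared-cell rule. A predictor that selects the matrix from the midpoint of the pair falls outside our models, and under (A1) and (A2) it reaches $O(K^{-1/d}+r)$ on a grid. It gives up the fixed list of at most $L+1$ transforms per color.

## 5 Conclusion

For smooth targets with a non-constant tensor and evenly spread pairs, the architecture of [13] has a normalized mean error floor of order $\sqrt r$. For full-rank targets in RGB, a second clustering lowers the floor to $r\log(1/r)$, and a third reaches the best order available to any fixed number of clusterings.

Two questions remain. We have not optimized the constants, so the practical gain at the threshold used in [13] needs an experiment. Also, beyond the four cases of Lemma 1 we know the index only up to a constant factor. Its exact value matters only when $d\ge4$ and $p\ge3$.

# Supplementary Material

## 1 Overview

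Section 2.1 proves Lemma 1. Sections 2.2 and 2.3 prove the two parts of Theorem 1. Section 2.4 proves Theorem 2 and Proposition 1. Auxiliary lemmas are labeled by letters.

## 2 Theoretical analysis

### 2.1 The index

We call a family of words *intersecting* if any two of them have the same letter in some position. Letters in different positions are regarded as distinct.

**Lemma A.** *An intersecting family of words of length two has a common letter. An intersecting family of at least five distinct words of length three has a common letter, or there are three letters of which every word contains at least two.*

*Proof.* For length two, suppose that two words differ in position 1. They agree in position 2. Any other word differs from one of them in position 1, so it has the same second letter.

For length three, assume there is no common letter. Suppose first that the family contains $(\alpha,\beta,\gamma)$ and $(\alpha,\beta,\gamma')$ with $\gamma\ne\gamma'$. Every word then contains $\alpha$ or $\beta$. Some word lacks $\alpha$ and some word lacks $\beta$. A word of the first kind and a word of the second kind can agree only in position 3. So all words of both kinds have the same third letter $\xi$, and $\alpha,\beta,\xi$ are the required letters.

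Otherwise, any two words agree in exactly one position. Fix a word. Among four others, two agree with it in the same position. These three words share that letter and differ pairwise in both other positions. A word lacking the shared letter can meet only two of them, a contradiction. ∎

**Proof of Lemma 1.** *Constructions.* On $S_{L,2}$, the $L$ cells $\{z_i\ge1\}$ form a pattern of type $\mathcal P_L$.

For $\mathcal O_2$, let each $z\in S_{3,2}$ keep the indices of its two largest coordinates, with ties broken arbitrarily. Put $D_i=\{z:z\text{ keeps }i,\ z_i\ge1\}$. Let $\|z-z'\|\le1$. Choose $i$ kept by $z$ with $z_i=2$, and $j$ kept by $z'$ with $z'_j=2$. If $z'$ keeps $i$ or $z$ keeps $j$, the points share a cell. Otherwise $i\ne j$ and both keep the third index $k$. Then $z_k\ge z_j\ge1$ and $z'_k\ge z'_i\ge1$, so both lie in $D_k$. Hence $m(\mathcal O_2)\ge3$.

For the next two constructions, give each $z$ a *home*, which is an index $i$ with $z_i=n$. Labelings $g_1,\dots,g_L$ with values in $\{1,\dots,m\}$ define the cells $\{z:g_j(z)=\ell,\ z_\ell\ge1\}$, which have type $\mathcal P_L$.

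On $S_{4,2}$, following [14, Section 2], give the homes $1,2,3,4$ the label vectors $143,122,323,342$. Any two points agree in some position on a label that is the home of one of them. If they are within distance 1, that coordinate is positive for both. Hence $m(\mathcal P_3)\ge4$.

Claim 9 of [14] gives the following. If a finite metric space is partitioned into non-empty sets $H_1,\dots,H_k$, there are $O(\sqrt k)$ labelings such that any $z,z'$ receive, in one of them, a common label $\ell$ with $\operatorname{dist}(\{z,z'\},H_\ell)\le\operatorname{dist}(z,z')$. Apply this to $S_{k,3}$ partitioned by homes. If $\|z-z'\|\le1$, then $z_\ell,z'_\ell\ge1$. Hence $m(\mathcal P_L)=\Omega(L^2)$.

*Obstructions.* Fix a pattern on $S_{m,n}$. Give $\Sigma=\{z\in[0,n]^m:\max_i z_i=n\}$ the standard triangulation of its unit cubes. Each simplex has at most $m$ vertices, pairwise within distance 1. Radial projection identifies $\Sigma$ with the probability simplex and preserves zero coordinates.

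Suppose each vertex $z$ is assigned a probability vector $\phi(z)$ supported in $\{i:z_i>0\}$. The piecewise affine extension of $\phi$ then maps each face of the probability simplex into itself. Such a map is onto, by a standard consequence of Brouwer's theorem.

For type $\mathcal O_L$, let $\phi(z)$ be uniform on $\Lambda(z)=\{i(D):z\in D\}$. A preimage of the barycenter gives a simplex $\sigma$ and weights $y_z\ge0$ on its vertices with

$$\sum_{z:\,i\in\Lambda(z)}y_z=1\quad\text{for every }i.$$

We apply the classical count for intersecting hypergraphs (see [7]). Put $\nu=\sum y_z$. Summing over $i$ gives $m\le L\nu$, so some vertex $u$ has $y_u\ge\nu/m\ge1/L$. Let $k=|\Lambda(u)|\le L$. The sets $\Lambda(z)$, $z\in\sigma$, intersect pairwise, so

$$k=\sum_z y_z|\Lambda(z)\cap\Lambda(u)|\ge\nu+(k-1)/L.$$

Thus $\nu\le L-1+1/L$ and $m\le L^2-L+1$. This also settles $\mathcal P_1$ and $\mathcal O_2$.

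For $\mathcal P_2$ and $\mathcal P_3$, complete the subfamilies to partitions by adding singletons. The result is still a pattern. Each vertex now has a word of cells $(D_1(z),\dots,D_L(z))$, and the words on a simplex are intersecting. For $L=2$, the words on $\sigma$ have a common letter by Lemma A. Hence $\nu=1$ and $m\le2$.

For $L=3$, suppose $m\ge5$ and use $\phi(z)=\frac13\sum_je_{i(D_j(z))}$. Choose a probability vector $q$ with all coordinates below $2/9$ that lies in no convex hull of four vertex images. This is possible because $1/m<2/9$ and the probability simplex has dimension at least 4. A simplex whose image contains $q$ carries at least five distinct words. By Lemma A, either one coordinate of $q$ is at least $1/3$, or at most three coordinates have sum at least $2/3$. Both are impossible. ∎

### 2.2 Upper bounds

Call $x$ *padded* if $\delta_i(x)\ge2nr$ for some $i$, that is, if $z(x)\in S_{m,n}$.

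**Lemma B.** *Apply step 4 and the output step of Algorithm 1 to any finite measurable partitions $\Pi_1,\dots,\Pi_m$. The output has the type of $\mathcal D$. Any two padded points within distance $r$ share an output cell.*

*Proof.* Taking preimages and splitting cells into disjoint pieces preserve both types. Each finite $\delta_i$ is 1-Lipschitz. This is clear within a part, and for points in different parts both values are at most their distance. So $\|z(x)-z(x')\|\le1$, and both vectors lie in some $D$. Since $\delta_{i(D)}(x)\ge2r$, the two points also lie in the same part of $\Pi_{i(D)}$. ∎

**Lemma C.** *Fix $x\in X$. In Algorithm 1, $\Pr[b(x)>k]\le C(r/h_k)^{m-1}$ for all $k\ge0$. Outside an event of probability at most $C(r/h_J)^m$, all points of $X$ within $r$ of $x$ are padded.*

*Proof.* We have $\Pr[\operatorname{dist}(x,W_j)\le u]\le2du/h_j$. The first claim is trivial for $m=1$. For $m\ge2$, if $b(x)>k$, then for some $t\ge0$ the point $x$ is within $(t+1)\rho$ of each of $W_{k+t},\dots,W_{k+t+m-2}$. By independence,

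$$\Pr[b(x)>k]\le\sum_{t\ge0}\Big(\frac{2d(t+1)\rho}{2^th_k}\Big)^{m-1}\le C(r/h_k)^{m-1}.$$

Next, $\|y-y'\|\le\rho$ implies $b(y')\le b(y)+1$. Indeed, if $b(y)=k$, then $\operatorname{dist}(y',Z_{k+1+t})>(t+1)\rho-\rho$ for all $t\ge0$.

Let $V$ be the ball of radius $\rho/2$ about $x$ in $X$. Let $\beta$ be the maximum of $b$ on $V$, attained at $y$.

If $\beta\le J$, then $b\in\{\beta-1,\beta\}$ on $V$. All windows on $V$ therefore contain $\beta,\dots,\beta+m-2$. Since $y\notin Z_\beta$, one of these levels $j$ has $\operatorname{dist}(y,W_j)>\rho$. So $V$ lies in one cube of $\Gamma_j$, and hence in one part of some $\Pi_i$.

If $\beta>J$, all windows on $V$ equal $\{J,\dots,J+m-1\}$. The same conclusion holds unless $x$ is within $\rho$ of all $m$ corresponding wall sets. That event has probability at most $C(r/h_J)^m$.

When $V$ lies in one part of $\Pi_i$, every point within $r$ of $x$ has $\delta_i\ge4nr-r\ge2nr$. ∎

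**Proof of Theorem 1(i).** Fix a pattern of type $\mathcal A$ on some $S_{m,n}$. Put $h_0=\max(4mnr,C_0K^{-1/d})$ for a large constant $C_0$. If $h_0>1$, then $K$ is bounded and the global matrix alone suffices. Assume $h_0\le1$.

Let $J$ be the least integer $J\ge0$ with $h_J\ge r^{1/(p+1)}$. Then $h_J\le2$, and the number of cells is at most

$$|\mathcal D|\sum_{j<J+m}(2+1/h_j)^d\le Ch_0^{-d}\le K.$$

Every cell containing $x$ has diameter at most $2^{m-1}h_{\bar b(x)}$. By (A2), a pair sharing a cell has error at most $Cr^2h_{\bar b(x)}$. Any other pair has error at most $Cr^2$. Averaging over the shifts and using Lemmas B and C,

$$\mathbb E R_p^p\le C\Big(h_0^p+r^{m-1}\sum_{k<J}h_k^{p-m+1}+r^{mp/(p+1)}\Big).$$

The meshes in the sum form a geometric sequence in $[r,r^{1/(p+1)}]$. The middle term is therefore $O(r^p)$, $O(r^p\log(1/r))$ or $O(r^{mp/(p+1)})$, according as $p<m-1$, $p=m-1$ or $p>m-1$. In the first two cases the last term is at most $r^p$. So some choice of shifts gives $R_p\le C(K^{-1/d}+\psi_{m,p}(r))$.

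If $m>d$, use instead the grids of [2]. Let $\Pi_i$ have mesh $h_0$ and shift $(ih_0/m)(1,\dots,1)$. Each coordinate of $x$ is at distance less than $h_0/(2m)$ from the walls of at most one grid. Thus some $\delta_i(x)\ge h_0/(2m)\ge2nr$, and every point is padded. Lemma B gives at most $K$ cells such that every pair within distance $r$ shares one. The error is uniformly at most $Cr^2h_0$. ∎

### 2.3 Lower bounds

Assume (A1) and (A3$_s$), and fix a model. After permuting coordinates, the first $s$ partial derivatives of $G$ are independent at some point. On a small closed cube about that point, $\|DG\|\ge c$ and

$$\|G(x)-G(y)\|\ge c\|x-y\|\quad\text{if }x,y\text{ differ only in the first }s\text{ coordinates}.\tag{1}$$

Fix two subcubes of equal side $\ell$ whose images under $G$ are disjoint. On one of them, called $Q$, we have $\|G-\mathbf M_0\|\ge c$. Neither $\ell$ nor $c$ depends on the model.

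Put $\eta=r/(2a)$ and $N=\lfloor\ell/\eta\rfloor\asymp1/r$. Place in $Q$ a grid of cubes $Q_z$ of side $\eta$, indexed by the *sites* $z\in\{0,\dots,N-1\}^d$. Let $g_z$ be the center of $Q_z$ and put $G_z=G(g_z)$. Two sites form an *edge* if $\|z-z'\|=1$. By (A1), $f_r\ge r^{-d}/a$ on $Q_z\times Q_{z'}$ whenever $\|z-z'\|\le1$.

For a polynomial $P$, let $|P|_*$ be its largest absolute coefficient.

**Lemma D.** *For every $k$ and $\theta>0$ there is $\epsilon>0$ such that each polynomial of degree at most 3 in $k$ variables satisfies $|P|\ge\epsilon|P|_*$ on $[-\frac12,\frac12]^k$, outside a set of volume at most $\theta$.*

*Proof.* Otherwise there are $P_j$ with $|P_j|_*=1$ and $\operatorname{vol}\{|P_j|<1/j\}>\theta$. A subsequence converges uniformly to a non-zero polynomial whose zero set has volume at least $\theta$. This is impossible. ∎

**Lemma E.** $R_p\ge cr$.

*Proof.* Fix $z$. Let $\lambda_j$ be the fraction of $Q_z$ occupied by cell $j$, so that $\sum\lambda_j\le L$. Let $\pi_j\le\lambda_j^2$ be the fraction of $Q_z\times Q_z$ on which the rule selects that cell. Either $\mathbf M_0$ is selected on half of the pairs, or $\frac12\le\sum\pi_j\le L\max\sqrt{\pi_j}$. In both cases a single matrix $\mathbf M$ is selected on a fraction at least $1/(4L^2)$.

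Write $x=g_z+\eta u$ and $x'=g_z+\eta u'$. Then $v^T\mathbf Mv-F=\eta^2P(u,u')+o(r^3)$, where

$$P=(u'-u)^T\Big(\mathbf M-G_z-\eta\,DG(g_z)\big[\tfrac{u+u'}2\big]\Big)(u'-u).$$

Since $u'-u$ and $u+u'$ are independent variables, the cubic part gives $|P|_*\ge c\eta$, whatever $\mathbf M$ is. Apply Lemma D with $\theta=1/(8L^2)$. The error is at least $cr^3$ on a fraction $1/(8L^2)$ of $Q_z\times Q_z$. Over all sites, these pairs have mass at least $cN^d\eta^{2d}r^{-d}\ge c$. ∎

We now pass to a discrete problem. A very inaccurate matrix can still predict correctly in special directions, so the sample points must avoid these directions.

Given points $x_z\in Q_z$, order the sites. For an edge $e=\{z,z'\}$ with $z$ before $z'$, put $\mathbf M_e=\mathbf M(x_z,x_{z'})$. Define the *cost* of $e$ by

$$w_e=\max(\|\mathbf M_e-G_z\|,\|\mathbf M_e-G_{z'}\|).$$

Call $e$ *global* if the rule selects $\mathbf M_0$. Global edges have cost at least $c$.

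**Lemma F.** *The points $x_z$ can be chosen so that $N^{-d}\sum_ew_e^p\le CR_p^p$.*

*Proof.* Choose the points in order. Call $y\in Q_{z'}$ allowed if

$$|(y-x_z)^T(\mathbf M-G_z)(y-x_z)|\ge\epsilon\eta^2\|\mathbf M-G_z\|$$

for every earlier neighbor $z$ and every $\mathbf M$ that is $\mathbf M_0$ or belongs to a cell containing $x_z$. There are at most $3^d(L+1)$ conditions. In the variable $(y-g_{z'})/\eta$, each involves a polynomial whose quadratic part has matrix $\eta^2(\mathbf M-G_z)$. By Lemma D, at least half of $Q_{z'}$ is allowed if $\epsilon$ is a small constant. Draw $x_{z'}$ uniformly from the allowed set.

Each conditional density is at most $2\eta^{-d}$, so each pair $(x_z,x_{z'})$ has density at most $4\eta^{-2d}$. Let $l_e$ be the absolute error on this pair, divided by $r^2$. The products $Q_z\times Q_{z'}$ are essentially disjoint, so

$$\mathbb E\sum_el_e^p\le4\eta^{-2d}\,ar^dR_p^p\le CN^dR_p^p.$$

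Also $|F-v^TG_zv|\le Cr^3$ and $\|G_z-G_{z'}\|\le Cr$. The definition of allowed points therefore gives $w_e\le C(l_e+r)$. Lemma E absorbs the term $r$. ∎

Fix such points. For $m=m(\mathcal A)\le s$ and $1\le n<N$, a *block* is a set of sites that is a translate of $\{0,\dots,n\}^m\times\{0\}^{d-m}$.

**Lemma G.** *There is a constant $\kappa>0$ such that every block contains a global edge, or at least $n/8$ edges of cost at least $\kappa nr$.*

*Proof.* Suppose the block has no global edge. For each cell, form the graph of the block edges on which that cell is selected, and take the vertex sets of its connected components. These sets arise from the cells by taking preimages, shrinking and splitting. So they form a family of type $\mathcal A$. Every edge and every site of the block lies in one of them.

Identify the block with $\{0,\dots,n\}^m$, and number the coordinates of $S_{m+1,n}$ from $0$ to $m$. Define a map from $S_{m+1,n}$ to the block by

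$$f(u)_i=\lfloor(u_i-u_0+n)/2\rfloor,\qquad1\le i\le m.$$

Points within distance 1 have images within distance 1. The preimages of the components therefore satisfy condition 1 of Definition 1. As $m+1$ exceeds the index, condition 2 fails. So one preimage meets every set $\{u_i=0\}$.

Take $u$ in this preimage with $u_0=0$. Then $u_i=n$ for some $i\ge1$, and $f(u)_i=n$. Take $u'$ in the same preimage with $u'_i=0$. Then $f(u')_i\le n/2$. By connectivity, the component contains sites with at least $n/2+1$ distinct $i$-th coordinates. Select one site for each value.

All edges of the component use the same matrix $\mathbf M$. By (1), for small $\kappa$, the sites of the block with $\|\mathbf M-G_z\|<\kappa nr$ are within $n/4$ of each other. At most $n/4+1$ selected sites are of this kind. At least $n/4$ others remain, each incident to an edge of the component of cost at least $\kappa nr$. Each edge is counted at most twice. ∎

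**Proof of Theorem 1(ii).** Lemma E gives the term $r$. For the term in $K$, put $\tau=c_1K^{-1/s}$ with $c_1$ a small constant. We may assume $\tau\ge r$. Consider a slice of sites obtained by fixing the last $d-s$ coordinates. By (1), a given matrix is within $\tau$ of $G_z$ for at most $(C\tau/r)^s$ of its sites. The at most $K+1$ matrices therefore account for at most half of the slice. Every edge at a remaining site costs at least $\tau$, and Lemma F gives $R_p\ge c\tau$.

Now let $m\le s$, and put $T(u)=N^{-d}\#\{e:w_e\ge u\}$. There are at least $cN^dn^{-m}$ disjoint blocks. One of the two conclusions of Lemma G holds for at least half of them. With Lemma F, for each $1\le n<N$,

$$R_p^p\ge cn^{-m}\qquad\text{or}\qquad T(\kappa nr)\ge cn^{1-m}.\tag{2}$$

If $p<m-1$, Lemma E suffices. If $p>m-1$, take $n=\lceil r^{-p/(p+1)}\rceil$. Since $u^pT(u)\le CR_p^p$, (2) gives

$$R_p^p\ge c\min(n^{-m},\,r^pn^{p+1-m})\ge c\,r^{mp/(p+1)}.$$

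If $p=m-1$, consider all $n=2^k\le r^{-p/(2m)}$. If the first alternative in (2) holds for one of them, then $R_p^p\ge cr^{p/2}\ge cr^p\log(1/r)$. Otherwise the second holds for all of them. As $T$ is non-increasing,

$$CR_p^p\ge\int_0^\infty pu^{p-1}T(u)\,du\ge(1-2^{-p})\sum_k(\kappa2^kr)^p\,T(\kappa2^kr)\ge cr^p\log(1/r).\qquad∎$$

### 2.4 Nested clusterings and small cells

Here $p=1$. A *line* is a set of $N$ sites that differ only in the first coordinate, and a *run* is a sequence of consecutive edges on a line. We identify each site $z$ with the point $x_z$ of Lemma F.

**Proof of Theorem 2.** Let the partitions be $\Pi_1,\dots,\Pi_L$, from fine to coarse. Add the partition $\Pi_0$ into singletons and $\Pi_{L+1}=\{X\}$. Put $t=\lfloor(N-1)^{1/(L+1)}\rfloor$. We show by induction on $1\le i\le L+1$ that a run of $t^i$ edges lying in one part of $\Pi_i$ has total cost at least $c_irt^{i+1}$.

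Split the run into $t$ subruns of $t^{i-1}$ edges. Suppose that at least half of them each lie in one part of $\Pi_{i-1}$. This cannot happen for $i=1$. For $i>1$, induction gives a total cost of at least $(t/2)c_{i-1}rt^i$.

Otherwise, choose an edge split by $\Pi_{i-1}$ in each of at least $t/2$ subruns. All finer partitions also split these edges. Each of them therefore uses $\mathbf M_0$ or the cell of some $\Pi_j$, $i\le j\le L$, that contains the whole run. At most $L+1$ matrices are involved.

By (1), for a small constant $\kappa'$, the chosen edges that use a given matrix and cost less than $\kappa'rt^i$ lie in an interval of $t^i/(8(L+1))$ steps. Such an interval meets at most $t/(8(L+1))+2$ subruns. So at least $t/2-t/8-2(L+1)\ge t/4$ chosen edges cost at least $\kappa'rt^i$. This completes the induction.

Taking $i=L+1$, each line has cost at least $cNrt$. Summing over the $N^{d-1}$ lines and applying Lemma F gives $R_1\ge crt\ge cr^{L/(L+1)}$.

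For the upper bound, put $t=\lceil r^{-1/(L+1)}\rceil$. Use nested grids of meshes $rt,\dots,rt^L$, assign matrices as in Section 3.2, and select the finest shared cell. By (A1), the mesh $rt^i$ splits a pair with probability at most $Ct^{-i}$. Hence

$$R_1\le C\Big(rt+\sum_{i=1}^{L-1}t^{-i}\,rt^{i+1}+t^{-L}\Big)\le Crt\le Cr^{L/(L+1)}.\qquad∎$$

**Proof of Proposition 1.** Put $h_*=\ell/4$ and $k=\lfloor h/\eta\rfloor+2$, so that $k<N$. The endpoints of a run of $k$ edges are more than $h$ apart. As the cells are disjoint, the run contains a global edge. Thus at least $cN^d/k$ edges are global, and Lemma F gives $R_1\ge c/k\ge c\min(1,r/h)$.

For the regular grid, $h=K^{-1/d}$. The lower bound follows from the first part and Theorem 1(ii), the latter being sufficient when $h>h_*$. For the upper bound, assign matrices as in Section 3.2. Pairs within a cube have normalized error at most $Ch$. The other pairs have bounded normalized error and mass at most $C\min(1,r/h)$. ∎
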